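# A Sharp Threshold for Mean Field Descriptions of Overlap Fluctuations in the Hopfield Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Glauber dynamics of the Hopfield model with $N$ neurons and $p$ random patterns, $1\ll p\ll N$, at inverse temperature $\beta\neq1$. The initial spins are drawn from the product measure associated with a minimum of the free energy. We ask how many macroscopic states are needed to predict the joint law of the $p$ overlap fluctuations after $tN$ iterations. Laws are compared in total variation, after Gaussian smoothing of fixed width. The answer changes at $p\approx N^{1/2}$ if $\beta>1$, and at $p\approx N^{2/3}$ if $\beta<1$. Below this threshold the overlaps themselves suffice, and their law is that of an explicit diffusion for polynomially long times. Above it, every choice of macroscopic variables, linear or not, has to retain all but $o(N)$ of the entropy of the spin configuration.

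## 1. Introduction and Results

Koch [1] proved a diffusion limit for networks whose connection matrix has a fixed number $d$ of distinct rows. His analysis rests on a reduction from [2]: the law of the $d$ block magnetizations at a later time depends on the initial spins only through the initial block magnetizations. For the Hopfield model with $p$ patterns one has $d=2^p$, so this reduction gains nothing once $2^p$ is much larger than $N$. One may hope to go further with better variables. We determine how far this is possible, allowing arbitrary functions of the spins as variables.

**Assumption (A).** *The inverse temperature $\beta>0$ is fixed and different from $1$. The number of patterns $p=p(N)$ tends to infinity, and the pattern entries $\xi_i^\mu=\pm1$ are independent and unbiased.*

"With high probability" will always refer to the patterns, in the limit $N\to\infty$. Set $\alpha\equiv p/N$ and
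$$a_i\equiv N^{-1/2}(\xi^1_i,\dots,\xi_i^p)\in\mathbb R^p,\qquad J_{ij}\equiv a_i\cdot a_j. \tag{1.1}$$
One iteration $S(n)\mapsto S(n+1)$ of the Glauber dynamics on $\{1,-1\}^N$ selects a site $i$ uniformly at random and redraws its spin with mean
$$\theta_i(S)\equiv\tanh\Bigl(\beta\sum_{j\ne i}J_{ij}S_j\Bigr). \tag{1.2}$$
Let $m$ be the largest solution of $m=\tanh\beta m$, so that $m>0$ exactly when $\beta>1$. Let $q\equiv1-m^2$ and $b\equiv1-\beta q>0$. The overlap fluctuations near the first pattern, or near the paramagnetic state if $\beta<1$, form the vector
$$Z(S)\equiv\sum_{i=1}^N S_ia_i-m\sqrt N\,e_1 . \tag{1.3}$$
Denote by $\pi$ the product measure under which $S_i$ has mean $m\xi_i^1$. Its entropy is $sN$, where
$$s\equiv-\tfrac{1+m}2\ln\tfrac{1+m}2-\tfrac{1-m}2\ln\tfrac{1-m}2 .$$

Fix a resolution $\sigma>0$. Let $K_n(S)$ be the law of $Z(S(n))$ given $S(0)=S$, convolved with the centered Gaussian $\phi_\sigma$ of covariance $\sigma^2\mathrm I$. The total variation distance is normalized to lie in $[0,1]$.

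Fix also $t>0$. We call a set of configurations a *$\delta$-macrostate* if any two of its elements satisfy
$$\|K_n(S)-K_n(S')\|_{TV}\le\delta,\qquad n=\lfloor tN\rfloor . \tag{1.4}$$
Let $\mathcal M(\delta)$ be the least number of $\delta$-macrostates whose union has $\pi$-measure at least $1/2$.

This number limits every reduction of the kind used in [1]. Suppose that $\Phi(S)$ is a collection of variables which determines $Z(S)$, and that the law of $\Phi(S(n))$ is within $\delta/2$ of a law depending only on $\Phi(S(0))$. Then the level sets of $\Phi$ are $\delta$-macrostates, so $\Phi$ takes at least $\mathcal M(\delta)$ values.

The relevant parameter is
$$\lambda\equiv\begin{cases}p^2/N,&\beta>1,\\ p^3/N^2,&\beta<1.\end{cases} \tag{1.5}$$

**Theorem 1.1.** *Assume (A). There are constants $\alpha_0,C>0$, depending only on $\beta,\sigma,t$, such that the following holds with high probability.*

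*(a) If $\lambda\to0$, then $\ln\mathcal M(\delta)\le2p\ln p$ for each fixed $\delta\in(0,1)$.*

*(b) If $\lambda\to\infty$ and $\alpha\le\alpha_0$, then for each fixed $\delta\in(0,1)$,*
$$\bigl|N^{-1}\ln\mathcal M(\delta)-s\bigr|\le C\alpha^{1/7}+o(1). \tag{1.6}$$

*(c) If $\alpha\to0$ and $\lambda\ge\lambda_1>0$, then $\ln\mathcal M(\delta)\ge cN$ for some $\delta,c>0$ depending only on $\beta,\sigma,t,\lambda_1$.*

Thus, for $p=o(N)$, a description with $e^{o(N)}$ states exists at every fixed accuracy if and only if $\lambda\to0$. When $\lambda\to\infty$, one cannot improve the exponential rate obtained by listing the typical configurations one by one.

Part (a) comes from a diffusion approximation. Define
$$G\equiv\sum_ia_ia_i^T,\qquad Q\equiv qG,\qquad B\equiv\mathrm I-\beta Q,\qquad f\equiv m\sqrt N(G-\mathrm I)e_1, \tag{1.7}$$
and let $T_\tau(z)$ be the law at time $\tau$ of the diffusion in $\mathbb R^p$ which starts at $z$ and has generator
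$$\mathcal Lu(x)\equiv(f-Bx)\cdot\nabla u(x)+\operatorname{tr}\bigl(Q\nabla^2u(x)\bigr). \tag{1.8}$$
This is the analogue for the overlaps of the limit process in [1]. Let $v_i\equiv a_ia_i^T-\mathrm I/N$ be the off-diagonal part of $a_ia_i^T$. For a fixed $L\ge2$, set
$$\mathcal V\equiv\{S:|Z(S)|\le L\sqrt p\},\qquad Y(S)\equiv\sum_i(\xi_i^1S_i-m)v_i . \tag{1.9}$$
Here $|\cdot|$ is the Euclidean norm, which for matrices and tensors means the Hilbert–Schmidt norm. We will see that $\pi(\mathcal V)\to1$, and that $m^2|Y|^2$ has $\pi$-mean at most $\lambda$.

**Theorem 1.2.** *Assume (A) and $\lambda\le1$, and fix $a>0$. With high probability, all $S\in\mathcal V$ and all $n\le N^a$ satisfy*
$$\bigl\|K_n(S)-T_{n/N}(Z(S))*\phi_\sigma\bigr\|_{TV}\le C\bigl(\sqrt{\lambda+\alpha}+m|Y(S)|\bigr), \tag{1.10}$$
*where $C$ depends only on $\beta,\sigma,L,a$.*

The lower bounds hold because, above the threshold, the law $K_n(S)$ determines almost every spin of $S$. In the next statement, $c_0>0$ is an absolute constant.

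**Theorem 1.3.** *Assume (A) and $\lambda\ge\lambda_1>0$. There are $\alpha_0,C>0$, depending only on $\beta,\sigma,t,L,\lambda_1$, such that for $\alpha\le\alpha_0$ the following holds with high probability. Given $\delta\in(0,1)$, put*
$$\zeta\equiv\alpha+\frac{\delta}{(1-\delta)^2\lambda}. \tag{1.11}$$
*There is a set $\mathcal T\subset\mathcal V$ with $\pi(\mathcal V\setminus\mathcal T)\le C\zeta^{1/6}$ and the following property. If $S\in\mathcal T$ and $S'\in\mathcal V$ satisfy (1.4) and agree at all sites $i>c_0p^2$, then they differ in at most $C\zeta^{1/6}N$ sites. For $\beta>1$ one can take $\mathcal T=\mathcal V$, and the last bound improves to $C\zeta N$.*

The condition on the sites $i>c_0p^2$ is empty for large $N$ if $\lambda\to\infty$ or if $\beta<1$.

The obstruction lies in the diffusion matrix of the overlaps,
$$D(S)\equiv\sum_i\bigl(1-S_i\theta_i(S)\bigr)a_ia_i^T . \tag{1.12}$$
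When $p^2\gg N$, the matrices $v_i$ are almost orthogonal, so $D(S)$ records all of the $N$ numbers $S_i\theta_i$. These numbers have typical size $1$ at low temperature and $\sqrt\alpha$ at high temperature. They shift the covariance of $K_n(S)$ by an amount of order $\sqrt\lambda$, and we show that the other effects of the interaction cannot cancel this shift.

**Remarks.**

1) The results concern the joint law of all $p$ overlaps, just as [1] concerns the joint law of all $d$ mean fields. They do not exclude closed equations for a few overlaps, or on the scale of the law of large numbers. The lower bounds also hold for $\sigma=0$, since smoothing decreases total variation. The upper bounds are proved only for $\sigma>0$. In particular, Theorem 1.2 does not contain the theorem of [1], which resolves the lattice of block magnetizations.

2) The closest earlier discussion we know is the formal derivation of closed deterministic equations for the overlaps when $p\ll\sqrt N$, reviewed by Coolen [3, Section 2.2]. That condition is a sufficient one for truncating a Kramers–Moyal expansion. For extensive $p$, Coolen and Sherrington [4] close the equations by an equipartition hypothesis. Rigorous equilibrium results with growing $p$ include central limit theorems for finitely many overlap components [5–7] and thresholds for propagation of chaos [8]. For a growing number of blocks, see [9]. We know of no earlier lower bound for this model that applies to all choices of macroscopic variables.

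3) Grouping states by the law of their future is the idea behind lumpability [10] and causal states [11]. The telescoping sum in the proof of Theorem 1.2 follows [1]. Dimension-free Hermite estimates of the kind used there appear e.g. in [12]. Lemma 2.4 is a discrete time version of the gradient argument of Bakry and Émery [13]; see [14,15] for related uses of that method in Ising models.

## 2. Proofs

Constants $c,C$ may depend on the fixed parameters $\beta,\sigma,t,L,a,\lambda_1$, but not on $N,p,S,\delta$. We take $N$ large and $\alpha\le\alpha_0$, with $\alpha_0$ small. The operator norm is $\|\cdot\|$, and $\mathcal O(x)$ stands for a number, vector or matrix of Euclidean norm at most $Cx$.

Let $A$ be the matrix with rows $a_i$, and $A_\Lambda$ the submatrix with rows $i\in\Lambda$. Put $k=2$ if $\beta>1$ and $k=3$ if $\beta<1$, and put $\kappa\equiv\alpha^2+1/N$. Then
$$\lambda=N\alpha^k\le\alpha p,\qquad p\kappa\le\lambda+\alpha . \tag{2.1}$$
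The first lemma collects everything we need to know about the patterns.

**Lemma 2.1.** *With high probability, the following holds for all $x\in\mathbb R^p$ and $w\in\mathbb R^N$.*

*(a) $\|G-\mathrm I\|\le C\sqrt\alpha$ and $|f|^2\le2p$.*

*(b) There is a set of sites $\Lambda=\Lambda(x)$ such that $\|A_\Lambda\|^2\le C\alpha$ and $\sum_{i\notin\Lambda}|a_i\cdot x|^{2j}\le CN^{1-j}|x|^{2j}$ for $j=2,3$.*

*(c) $\bigl|\sum_iw_iv_i\bigr|^2\le C\kappa|w|^2$, and $\bigl|\sum_iw_ia_i^{\otimes j}\bigr|^2\le C\kappa\alpha^{j-2}|w|^2$ for $3\le j\le6$.*

*(d) $\bigl|\sum_iw_iv_i\bigr|^2\ge\frac14\alpha^2|w|^2$, provided that $w_i=0$ for $i>c_0p^2$.*

**Proof.** With probability at least $1-2e^{-u^2}$, the singular values of a $j\times p$ matrix of independent signs lie within $C(\sqrt p+u)$ of $\sqrt j$ [16, Theorem 4.6.1]. This gives the bound on $G$. We have $f_1=0$, and $f_2,\dots,f_p$ are independent, with second moment $m^2$ and bounded fourth moment. Chebyshev's inequality completes (a).

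Taking $u^2=3j\ln(eN/j)$ and summing over all sets of $j$ sites, we also get
$$\|A_\Lambda\|^2\le CN^{-1}\bigl(p+j\ln(eN/j)\bigr)\qquad\text{whenever }|\Lambda|=j,\quad1\le j\le N. \tag{2.2}$$
Let $j_0$ be the largest integer in $[0,N]$ with $j_0\ln(eN/j_0)\le p$. Let $\Lambda(x)$ consist of the $j_0$ sites with the largest values of $|a_i\cdot x|^2$. For $j>j_0$, the $j$-th largest value is at most $C|x|^2N^{-1}\ln(eN/j)$, by (2.2). Since $\sum_{j\le N}\ln^3(eN/j)\le CN$, this proves (b).

Next, let $U_i=(\xi_i^\mu\xi_i^{\mu'})_{\mu<\mu'}$, a vector of dimension $\ell=p(p-1)/2$. Then
$$\Bigl|\sum_i w_iv_i\Bigr|^2=2N^{-2}\Bigl|\sum_i w_iU_i\Bigr|^2 .$$
The $U_i$ are independent and isotropic, and have length $\sqrt\ell$. By hypercontractivity, their one-dimensional marginals have uniformly exponential tails. We use two results of Adamczak, Litvak, Pajor and Tomczak-Jaegermann on such vectors. By [17, Theorem 1 and Remark 2], with probability at least $1-2e^{-c\sqrt\ell}$,
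$$\Bigl|\sum_iw_iU_i\Bigr|^2\le C(\ell+N)|w|^2\qquad\text{for all }w .$$
By [18, Theorem 3.3 and (3.9)], if $N_1\le\ell$, then with probability at least $1-Ce^{-c\sqrt{N_1}}$,
$$\Bigl|\ell^{-1}\bigl|\sum_{i\le N_1}w_iU_i\bigr|^2-|w|^2\Bigr|\le C\sqrt{N_1/\ell}\,\ln(e\ell/N_1)\,|w|^2\qquad\text{for all }w\in\mathbb R^{N_1}.$$
With $N_1\equiv\min(N,\lfloor c_0p^2\rfloor)$ and $c_0$ small, these give (d) and the first half of (c).

For the second half, write $a_i^{\otimes j}=(v_i+\mathrm I/N)\otimes a_i^{\otimes(j-2)}$. The first half, applied to each component of $a_i^{\otimes(j-2)}$, bounds the contribution of $v_i$. Applying $\|A\|\le C$ componentwise gives $|\sum w_ia_i^{\otimes(j-2)}|^2\le C\alpha^{j-3}|w|^2$. Since $|\mathrm I/N|^2=\alpha/N\le\alpha\kappa$, this bounds the remaining contribution. ∎

From now on the patterns are fixed and satisfy (a)–(d). In particular,
$$\|B-b\mathrm I\|\le C\sqrt\alpha,\qquad B\ge\tfrac b2\mathrm I,\qquad\sum_jJ_{ij}^2=a_i\cdot Ga_i\in[\alpha/2,2\alpha].$$
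Replacing $(S_i,a_i)$ by $(\xi_i^1S_i,\xi^1_ia_i)$ changes neither the process $Z(S(n))$ nor these bounds. We may thus assume $\xi_i^1=1$ for all $i$.

Let $\Delta$ be the increment of $Z$ in one iteration. Define $r(S)$ by the first of the equations
$$N\,\mathbb E[\Delta\mid S]=A^T(\theta-S)=f-BZ+r,\qquad N\,\mathbb E[\Delta\Delta^T\mid S]=2D(S). \tag{2.3}$$
We write $g_i\equiv a_i\cdot Z$ and $R\equiv1+|Z|/\sqrt p$, and define $\rho_i$ by
$$\theta_i=\tanh\beta(m+g_i-\alpha S_i)=m+\beta q(g_i-\alpha S_i)+\rho_i . \tag{2.4}$$

**Lemma 2.2.** *For every configuration $S$,*
$$\sum_i(\theta_i-m)^2\le CpR^2,\qquad|\rho|^2+\sum_i(\theta_i-m)^4\le C\alpha pR^4, \tag{2.5}$$
$$|r|\le C\bigl(\alpha|Z|+N^{(1-k)/2}|Z|^k+\sqrt\lambda\bigr)\le C\sqrt\lambda\,R^3, \tag{2.6}$$
$$|D-Q+mY|\le C\sqrt{\lambda+\alpha}\,R^2 . \tag{2.7}$$

**Proof.** We have $|\theta_i-m|\le C\min(1,|g_i|+\alpha)$. Taylor's formula gives
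$$|\rho_i|\le C\min(|g_i|,|g_i|^k)+C\alpha^k ,$$
where for $\beta<1$ we use that $\tanh$ is odd. The first bound in (2.5) follows from $\|A\|\le C$. The second follows from Lemma 2.1(b), which yields
$$\sum_i\min(g_i^2,g_i^4)\le C\bigl(\alpha|Z|^2+|Z|^4/N\bigr).$$

Since $\sum_ia_i=\sqrt NGe_1$, equation (2.4) gives $r=A^T\rho-\alpha\beta q(Z+m\sqrt Ne_1)$. Splitting the sites into $\Lambda=\Lambda(Z)$ and its complement, we find
$$|A^T\rho|\le C\|A_\Lambda\|^2|Z|+CN^{(1-k)/2}|Z|^k+C\alpha^k\sqrt N .$$
As $m\alpha\sqrt N\le\sqrt\lambda$ in both phases, (2.6) follows.

Finally, $D-Q=\sum_i(m^2-S_i\theta_i)(v_i+\mathrm I/N)$. The off-diagonal part is $-mY-\sum_iS_i(\theta_i-m)v_i$, and the last sum is $\mathcal O(\sqrt{p\kappa}\,R)$. The diagonal part has norm $N^{-1}\sqrt p\,|\sum_i(m^2-S_i\theta_i)|$. If $\beta>1$, the sum here equals
$$-m\sqrt NZ_1-\sum_iS_i(\theta_i-m)=\mathcal O(\sqrt{Np}\,R).$$
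If $\beta<1$, it equals $\beta p-\beta|Z|^2-S\cdot\rho=\mathcal O(pR^2)$. In either case the diagonal part is $\mathcal O(\sqrt\lambda\,R^2)$. ∎

To use these bounds along a trajectory, we need moments of $R$.

**Lemma 2.3.** *Let $S(0)\in\mathcal V$. If $n\le tN$, or if $\lambda\le1$ and $n\le N^a$, then $\mathbb E\,R(S(n))^j\le C_j$ for every $j$.*

**Proof.** Let $\Psi=p+|Z|^2$. Its increment $2Z\cdot\Delta+|\Delta|^2$ is at most $\Psi/2$ in modulus, and has conditional second moment at most $C\Psi/N$. Hence, for every integer $j\ge1$,
$$N\,\mathbb E\bigl[\Psi^j(n+1)-\Psi^j(n)\bigm|S(n)\bigr]\le\Psi^{j-1}\bigl(2j\,Z\cdot(f-BZ+r)+C_jp\bigr). \tag{2.8}$$
The drift $f-BZ+r=f-Z+\sum_i(\theta_i-m)a_i$ is $\mathcal O(\sqrt\Psi)$ by (2.5). So the right side of (2.8) is at most $C_j\Psi^j$, which settles the case $n\le tN$.

If $\lambda\le1$, then $\alpha\le N^{-1/3}$. Let $n_*$ be the first time at which $|Z|>\eta\sqrt N$, for a small constant $\eta$. Before this time, (2.6) gives $|r|\le C(\alpha+\eta)|Z|+C\sqrt p$. Since $B\ge\frac b2\mathrm I$, the right side of (2.8) is then at most $-c\Psi^j+C_jp^j$. By induction,
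$$\mathbb E[\Psi^j(n);\,n_*\ge n]\le C_jp^j\qquad\text{for all }n,$$
and so $\mathbb P(n_*=n)\le C_j\alpha^j$. As $j$ is arbitrary, $\mathbb P(n_*\le N^a)$ decays faster than any power of $N$. The assertion follows, because $\Psi\le CN$ for every configuration. ∎

**Proof of Theorem 1.2.** Let $\varphi$ be measurable with $|\varphi|\le1$. Bessel's inequality for the Hermite expansion of $\varphi(x+\sigma\,\cdot)$ gives $|\nabla^j(\varphi*\phi_\sigma)(x)|\le\sqrt{j!}\,\sigma^{-j}$, in any dimension. For $0\le l\le n$, let $u_l(z)$ be the integral of $\varphi*\phi_\sigma$ with respect to $T_{(n-l)/N}(z)$. The law $T_\tau(z)$ depends on $z$ only through a translation by $e^{-\tau B}z$. Therefore
$$\sup_z|\nabla^ju_l(z)|\le Ce^{-c(n-l)/N},\qquad1\le j\le7 . \tag{2.9}$$
We have to bound
$$\mathbb E\,u_n(Z(S(n)))-u_0(Z(S))=\sum_{l<n}\mathbb E\bigl[u_{l+1}(Z(S(l+1)))-u_l(Z(S(l)))\bigr]. \tag{2.10}$$
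Fix $l$, and write $u=u_{l+1}$ and $\epsilon_l=e^{-c(n-l)/N}$.

We expand $u(Z+\Delta)$ to order six. For $3\le j\le6$, the tensor $N\,\mathbb E[\Delta^{\otimes j}\mid S]$ has the form $\sum w_ia_i^{\otimes j}$ with bounded $w_i$, so it is $\mathcal O(\sqrt{p\kappa})$ by Lemma 2.1(c). The remainder contributes at most $C\epsilon_lN\alpha^{7/2}\le C\epsilon_l\sqrt\alpha$. By (2.3),
$$\bigl|N\,\mathbb E[u(Z+\Delta)-u(Z)\mid S]-\mathcal Lu(Z)\bigr|\le C\epsilon_l\bigl(|r|+|D-Q|+\sqrt{\lambda+\alpha}\bigr).$$
For the diffusion, (2.9) and $|Q|\le C\sqrt p$ give $|\mathcal L^2u(z)|\le C\epsilon_l(p+|z|^2)$. Two applications of Dynkin's formula show that
$$\bigl|N(u_l-u)(Z)-\mathcal Lu(Z)\bigr|\le C\epsilon_l\,\alpha R^2 .$$
Since $\sum_l\epsilon_l\le CN$, Lemmas 2.2 and 2.3 bound the modulus of (2.10) by
$$C\sqrt{\lambda+\alpha}+Cm\max_{l\le n}\mathbb E|Y(S(l))| .$$

The last term is present only if $\beta>1$. The increment of $Y$ has norm at most $2\alpha$, and its conditional mean is $N^{-1}\bigl(-Y+\sum_i(\theta_i-m)v_i\bigr)$. Thus
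$$\mathbb E|Y(S(l+1))|^2\le(1-1/N)\,\mathbb E|Y(S(l))|^2+C(\lambda+\alpha)/N .$$
This gives $\mathbb E|Y(S(l))|^2\le|Y(S)|^2+C(\lambda+\alpha)$, and (1.10) follows. ∎

We turn to the lower bounds. Here no Gaussian approximation is available, and we use a variance inequality instead. Let $S^i$ be $S$ with the $i$-th spin reversed. Define $\partial_ih\equiv\frac12S_i\bigl(h(S)-h(S^i)\bigr)$ and $|\partial h|^2\equiv\sum_i|\partial_ih|^2$. For vector-valued $h$, let $\operatorname{Var}h\equiv\mathbb E|h-\mathbb Eh|^2$.

The matrix $\Theta_{ij}\equiv\partial_i\theta_j$ has zero diagonal, and for $i\ne j$,
$$\Theta_{ij}=\beta J_{ij}(1-\theta_j^2)+\mathcal O(J_{ij}^2),\qquad|\Theta_{ij}|\le C|J_{ij}|(1-\theta_j^2). \tag{2.11}$$
Since $\|J\|\le C$ and $\sum_jJ_{ij}^2\le2\alpha$, we have $\|\Theta\|\le C$.

**Lemma 2.4.** *For every deterministic $S(0)$, every $n\le tN$ and every function $h$,*
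$$\operatorname{Var}h(S(n))\le C\,\mathbb E\,|\partial h|^2(S(n)). \tag{2.12}$$

**Proof.** It is enough to treat real $h$. The transition operator is
$$Ph=h+N^{-1}\sum_j(\theta_j-S_j)\partial_jh .$$
The squares of the arguments of $\tanh$ in (1.2) sum to at most $CN$, so at least half of them are bounded by a constant. Consequently the chain stays where it is with probability at least $c$, and
$$F\le C\,PF\qquad\text{for every }F\ge0 . \tag{2.13}$$
Let $u_i=\partial_ih$. The product rule $\partial_i(FF')=F\,\partial_iF'+(F'-2S_i\partial_iF')\,\partial_iF$ gives
$$\partial Ph=Pu+N^{-1}(\Theta u-u-2y),\qquad y_i\equiv S_i\sum_j\Theta_{ij}\,\partial_ju_i . \tag{2.14}$$

Let $V_i=Pu_i^2-(Pu_i)^2$. A variance is half the mean square difference of two independent copies. Keeping only the outcomes in which one copy stays at $S$, we get
$$V_i\ge\frac cN\sum_j(1-S_j\theta_j)(\partial_ju_i)^2 .$$
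Since $1-\theta_j^2\le2(1-S_j\theta_j)$, (2.11) and the Cauchy–Schwarz inequality imply $y_i^2\le C\alpha NV_i$. For $1\le M\le N$, (2.14) now yields
$$|\partial Ph|^2\le\Bigl(1+\frac MN\Bigr)|Pu|^2+\frac C{MN}|u|^2+\frac{C\alpha}M\sum_iV_i .$$
We choose the constant $M$ so that $C\alpha/M\le1$. Using $|Pu|^2+\sum_iV_i=P|u|^2$ and (2.13), we obtain
$$|\partial Ph|^2\le(1+C/N)\,P|\partial h|^2 . \tag{2.15}$$

The variance of a function $F$ after one iteration is at most $4|\partial F|^2/N$. The martingale decomposition of $h(S(n))$ therefore gives
$$\operatorname{Var}h(S(n))\le\frac4N\sum_{l<n}\mathbb E\,|\partial P^{n-l-1}h|^2(S(l))\le C\,\mathbb E\,|\partial h|^2(S(n-1)),$$
and (2.13) finishes the proof. ∎

Let $z_n$ and $\Gamma_n$ be the mean and the covariance matrix of $Z(S(n))$. Applied to linear functions, (2.12) shows that the covariance matrix of $S(n)$ has bounded operator norm. Hence, at any time $n\le tN$ and for any vector-valued $h$,
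$$\|\Gamma_n\|\le C,\qquad|\operatorname{Cov}(Z,h)|^2\le C\sum_i|\operatorname{Cov}(S_i,h)|^2\le C\operatorname{Var}h . \tag{2.16}$$

We can now compute how $z_n$ and $\Gamma_n$ depend on the initial spins. A superscript $\circ$ denotes the off-diagonal part of a matrix. Define
$$w_i(S)\equiv\begin{cases}S_i,&\beta>1,\\ S_i\,g_i(S),&\beta<1.\end{cases}$$

**Lemma 2.5.** *Let $\lambda\ge\lambda_1$ and $n=\lfloor tN\rfloor$. There are a vector $\bar z$, a matrix $\bar H$ and numbers $c_1,c_2\in[c,C]$, all independent of $S$, such that for $S(0)=S\in\mathcal V$,*
$$z_n=\bar z+c_1Z(S)+\mathcal O(\sqrt{\alpha p}), \tag{2.17}$$
$$\Gamma_n^\circ=\bar H-c_2\sum_iw_i(S)v_i+\mathcal O(\sqrt{\alpha\lambda}). \tag{2.18}$$

**Proof.** Put $\nu\equiv\alpha^{(k-2)/2}$ and $\varepsilon\equiv\sqrt{\alpha\lambda}=\alpha\nu\sqrt p$. Since $\lambda\ge\lambda_1$, we have $\alpha\le C\varepsilon^2$ and $\kappa\le C\alpha^2$. By Lemma 2.1(c),
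$$\sum_iy_iv_i=\mathcal O(\alpha|y|)\qquad\text{for all }y\in\mathbb R^N . \tag{2.19}$$
So an error $\mathcal O(\nu\sqrt p)$ in the coefficients causes an error $\mathcal O(\varepsilon)$ in such a sum. Below, $\mathbb E_l$ denotes the expectation at time $l\le n$, and powers of $R$ are removed by Lemma 2.3.

*The mean.* By (2.3) and (2.6), $N(z_{l+1}-z_l)=f-bz_l+\mathcal O(\sqrt{\alpha p})$. With $d_l\equiv(1-b/N)^l$ this gives
$$z_l=d_lZ(S)+(1-d_l)f/b+\mathcal O(\sqrt{\alpha p}), \tag{2.20}$$
which contains (2.17).

*The nonlinear drift.* We claim that there are numbers $\psi_l$, possibly depending on $S$, such that at time $l$,
$$|\psi_l|\le C\nu\sqrt\alpha,\qquad\operatorname{Var}(r-\psi_lZ)\le C\varepsilon^2 . \tag{2.21}$$
Let $\gamma_j=m^2-\theta_j^2$ and $\chi=N^{-1}\sum_j\gamma_j$, and set $\psi_l=\beta\,\mathbb E_l\chi-\alpha\beta q$. By (2.5), $\mathbb E_l|\gamma|^2\le C\nu^2p$ in both phases. This gives the bound on $\psi_l$.

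Next, $-N\partial_i\chi=2(\Theta\theta)_i+\mathcal O(\alpha)$ and $\mathbb E_l|\theta|^2\le C\nu^2N$. Thus $\operatorname{Var}\chi\le C/N$ by Lemma 2.4. Up to a constant, $r$ equals $A^T\theta-\beta qGZ$, so (2.11) gives
$$\partial_i(r-\psi_lZ)=\beta\Bigl(\sum_j\gamma_jv_j\Bigr)a_i+\beta(\chi-\mathbb E_l\chi)a_i-\alpha\beta\gamma_ia_i+\sum_j\mathcal O(J_{ij}^2)\,a_j .$$
We square, sum over $i$ and take expectations. Up to constant factors, the four terms contribute at most
$$\alpha^2\nu^2p,\qquad\alpha,\qquad\alpha^3\nu^2p,\qquad\sum_{i,j}J_{ij}^4=\Bigl|\sum_ia_i^{\otimes4}\Bigr|^2\le CN\alpha^4 .$$
Each of these is at most $C\varepsilon^2$. Lemma 2.4 now proves (2.21).

*The covariance.* We have $N|\mathbb E_l\Delta|^2\le C\alpha$. Together with (2.3), (2.16) and (2.21), this shows that
$$N(\Gamma_{l+1}-\Gamma_l)=-B\Gamma_l-\Gamma_lB+2\psi_l\Gamma_l+2\,\mathbb E_lD+\mathcal O(\varepsilon).$$
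Define $\bar\Gamma_0=0$ and $N(\bar\Gamma_{l+1}-\bar\Gamma_l)=-2B\bar\Gamma_l+2Q$. These matrices are polynomials in $G$ and do not depend on $S$. Diagonalizing $G$, we see that each of them is within $C\sqrt\alpha$ of a multiple of $\mathrm I$ in operator norm. The difference $\Xi_l=\Gamma_l-\bar\Gamma_l$ satisfies $\Xi_0=0$ and
$$N(\Xi_{l+1}-\Xi_l)=-B\Xi_l-\Xi_lB+2\psi_l\Gamma_l+2(\mathbb E_lD-Q)+\mathcal O(\varepsilon). \tag{2.22}$$
The term $\psi_l\Gamma_l$ is $\mathcal O(\sqrt\lambda)$ by (2.16) and (2.21). The same holds for $\mathbb E_lD-Q$, by (2.7) and $m|Y|\le Cm\alpha\sqrt N$. Hence $\Xi_l=\mathcal O(\sqrt\lambda)$.

We insert this bound back into (2.22). First, $B\Xi_l+\Xi_lB=2b\,\Xi_l+\mathcal O(\varepsilon)$. Second, $\Gamma_l^\circ=\bar\Gamma_l^\circ+\Xi_l^\circ=\mathcal O(\sqrt{\alpha p})$, so that $\psi_l\Gamma_l^\circ=\mathcal O(\varepsilon)$. Therefore
$$N(\Xi^\circ_{l+1}-\Xi^\circ_l)=-2b\,\Xi_l^\circ+2\sum_i\bigl(m^2-\mathbb E_l[S_i\theta_i]\bigr)v_i+\mathcal O(\varepsilon). \tag{2.23}$$

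*The source term.* In this step, $S_i$ outside an expectation denotes the initial spin. Let $d'_l\equiv(1-1/N)^l$. The recursion $\mathbb E_{l+1}S_i=(1-1/N)\mathbb E_lS_i+\mathbb E_l\theta_i/N$ gives
$$\mathbb E_lS_i=m+d_l'(S_i-m)+\omega_i .$$
Here $\omega_i$ is a combination of the earlier values of $\mathbb E(\theta_i-m)$, with nonnegative weights that do not depend on $i$ and sum to at most one. By (2.5) and convexity, $|\omega|^2\le Cp$ and $\sum_i\omega_i^4\le C\alpha p$.

If $\beta>1$, we write $S_i\theta_i=mS_i+S_i(\theta_i-m)$ and obtain the vector identity
$$\bigl(\mathbb E_l[S_i\theta_i]\bigr)_i=\bigl(m^2+md_l'(S_i-m)\bigr)_i+\mathcal O(\sqrt p). \tag{2.24}$$

If $\beta<1$, then $\mathbb E_l|\theta-\beta g|^2\le C\alpha p$ by (2.4) and (2.5). Moreover, by (2.16),
$$\sum_i\operatorname{Cov}(S_i,g_i)^2\le\alpha\sum_i|\operatorname{Cov}(S_i,Z)|^2\le C\alpha p .$$
Thus $\sum_i\operatorname{Cov}(S_i,\theta_i)^2\le C\alpha p$. The bounds on fourth powers give $\sum_i\omega_i^2(\mathbb E_l\theta_i)^2\le C\alpha p$. Finally, $f=0$ in this phase, so (2.20) gives $\mathbb E_l\theta=\beta d_l\,g(S)+\mathcal O(\sqrt{\alpha p})$. Combining these three facts, we get
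$$\bigl(\mathbb E_l[S_i\theta_i]\bigr)_i=\beta d_ld_l'\,w(S)+\mathcal O(\sqrt{\alpha p}). \tag{2.25}$$

The errors in (2.24) and (2.25) are both $\mathcal O(\nu\sqrt p)$. Using (2.19) and solving (2.23), we obtain (2.18) with
$$c_2=\frac2N\sum_{l<n}\Bigl(1-\frac{2b}N\Bigr)^{n-1-l}\cdot\begin{cases}m\,d_l',&\beta>1,\\ \beta\,d_ld_l',&\beta<1.\end{cases}$$
This number is bounded above and below by positive constants. ∎

**Proof of Theorem 1.3.** We may assume $\zeta\le1$, since otherwise there is nothing to prove. Let $S,S'\in\mathcal V$ satisfy (1.4). Write $K,K'$ for the two laws, and use primes for all quantities belonging to $S'$.

There is a probability measure $K_*$ with $K,K'\ge(1-\delta)K_*$. Decomposing $K$ accordingly as a mixture, we get
$$\operatorname{Var}_KF\ge\frac{1-\delta}\delta\Bigl(\int F\,dK-\int F\,dK_*\Bigr)^2,$$
and likewise for $K'$. Hence
$$\Bigl(\int F\,dK-\int F\,dK'\Bigr)^2\le\frac{2\delta}{1-\delta}\bigl(\operatorname{Var}_KF+\operatorname{Var}_{K'}F\bigr). \tag{2.26}$$
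For linear $F$, this and (2.16) give $|z_n-z_n'|^2\le C\delta/(1-\delta)$.

Now take $F(x)=(x-z_n)\cdot H(x-z_n)$, with $H$ symmetric and $|H|=1$. Given the spins at time $n$, the Gaussian smoothing adds a constant to the mean of $F$, and contributes a variance $4\sigma^2|H(Z-z_n)|^2+2\sigma^4$. Also $\partial_iF(Z)=2a_i\cdot H(Z-z_n-S_ia_i)$, so that
$$|\partial F(Z)|^2\le C|H(Z-z_n)|^2+C\alpha .$$
By Lemma 2.4 and (2.16), both variances in (2.26) are at most $C(1+|z_n-z_n'|^2)$. The difference of the two integrals is $\operatorname{tr}H(\Gamma_n-\Gamma_n')+\mathcal O(|z_n-z_n'|^2)$. Taking the supremum over $H$, we find
$$|z_n-z_n'|^2+|\Gamma_n-\Gamma_n'|^2\le\frac{C\delta}{(1-\delta)^2}.$$
Lemma 2.5 converts this into
$$|Z(S)-Z(S')|^2\le Cp\zeta,\qquad\Bigl|\sum_i\bigl(w_i(S)-w_i(S')\bigr)v_i\Bigr|^2\le C\lambda\zeta . \tag{2.27}$$

Suppose now that $S$ and $S'$ agree at all sites $i>c_0p^2$. Then Lemma 2.1(d) applies to $w(S)-w(S')$: for $\beta>1$ this vector vanishes at those sites, and for $\beta<1$ there are no such sites. We conclude that
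$$|w(S)-w(S')|^2\le C\lambda\zeta/\alpha^2 . \tag{2.28}$$
If $\beta>1$, this reads $|S-S'|^2\le C\zeta N$, which is the assertion.

If $\beta<1$, the right side of (2.28) is $Cp\zeta$. By (2.27) we also have $|g(S)-g(S')|^2\le Cp\zeta$. Hence
$$\sum_{i:\,S_i\ne S_i'}g_i(S)^2\le Cp\zeta . \tag{2.29}$$
Put $\eta=\zeta^{1/3}\ge\sqrt\alpha$. Let $\mathcal T$ be the set of all $S\in\mathcal V$ for which at most $\sqrt\eta\,N$ sites satisfy $|g_i(S)|\le\eta\sqrt\alpha$. For $S\in\mathcal T$, (2.29) shows that $S$ and $S'$ differ in at most $(\sqrt\eta+C\zeta/\eta^2)N\le C\zeta^{1/6}N$ sites.

It remains to estimate $\pi(\mathcal V\setminus\mathcal T)$. Under $\pi$, the sum $g_i=\sum_jJ_{ij}S_j$ has independent centered terms bounded by $\alpha$, and its variance lies in $[\alpha/2,2\alpha]$. By the Berry–Esseen theorem,
$$\pi(|g_i|\le\eta\sqrt\alpha)\le C(\eta+\sqrt\alpha)\le C\eta .$$
Markov's inequality gives $\pi(\mathcal V\setminus\mathcal T)\le C\sqrt\eta=C\zeta^{1/6}$. ∎

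**Proof of Theorem 1.1.** Take $L=2$. Under $\pi$, the mean of $|Z|^2$ is $|f|^2+qp\le3p$, and its variance is at most $Cp$ by the Efron–Stein inequality. Thus $\pi(\mathcal V)\to1$. Moreover, for $S\in\mathcal V$,
$$\ln\pi(S)=-sN+\tanh^{-1}(m)\sqrt N\,Z_1(S)=-sN+\mathcal O(\sqrt\alpha\,N). \tag{2.30}$$

(a) The $\pi$-mean of $m^2|Y|^2$ is $m^2q\sum_i|v_i|^2\le\lambda$. So the set of all $S\in\mathcal V$ with $m|Y(S)|\le\lambda^{1/4}$ has measure tending to one, and on this set the right side of (1.10) tends to zero. Divide the set according to the position of $Z(S)$ in a grid of mesh $\delta\sigma/(2\sqrt p)$. There are at most $(Cp/\delta)^p\le p^{2p}$ classes. Within a class, the Gaussian laws in (1.10) have a common covariance, bounded below by $\sigma^2\mathrm I$, and their means differ by at most $\delta\sigma/2$. Their total variation distance is thus at most $\delta/2$. For large $N$, every class is therefore a $\delta$-macrostate.

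(b) Single configurations are macrostates, so $\mathcal M(\delta)\le|\mathcal V|\le\exp(sN+C\sqrt\alpha\,N)$ by (2.30).

For the lower bound, we apply Theorem 1.3 with $\lambda_1=1$. Here $\zeta=\alpha+o(1)$ and $c_0p^2\ge N$. After decreasing $\alpha_0$, we have $\pi(\mathcal T)\ge3/4$. A $\delta$-macrostate meets $\mathcal T$ within a Hamming ball of radius $C\zeta^{1/6}N$, and such a ball contains at most $\exp(C\zeta^{1/7}N)$ configurations. A union of macrostates of measure at least $1/2$ meets $\mathcal T$ in measure at least $1/4$. By (2.30),
$$\tfrac14\le\mathcal M(\delta)\exp\bigl(-sN+C\zeta^{1/7}N\bigr),$$
and (1.6) follows.

(c) Since $p^2\ge\lambda_1N$, the number $N_1=\min(N,\lfloor c_0p^2\rfloor)$ is at least $cN$. We condition on the spins at the sites $i>N_1$ and apply Theorem 1.3. This shows that every $\delta$-macrostate meets $\mathcal T$ in a set of measure at most
$$\exp(C\zeta^{1/7}N)\Bigl(\frac{1+m}2\Bigr)^{N_1}. \tag{2.31}$$
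As $\alpha\to0$ and $\lambda\ge\lambda_1$, we can make $\zeta$ as small as we like by choosing $\delta$ small. Then $\pi(\mathcal T)\ge3/4$, and (2.31) is at most $e^{-cN}$. Hence $\mathcal M(\delta)\ge\frac14e^{cN}$. ∎
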